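\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}

\title{On the worst-case rate of the DCA for polynomial\\ and extended trust region problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbaszadehpeivasti, de Klerk and Zamani showed that the smallest model decrease in $N$ iterations of the Difference-of-Convex Algorithm (DCA) is at most $\Delta/N$, where $\Delta$ is the initial optimality gap. They proposed studying convex polynomials and extended trust region problems next. We determine how far their bound can be improved on these two classes, when the dimension is unrestricted. For polynomials of even degree $d$, the best denominator is $N+(N-1)(1+o(1))(\ln d/d)^2$ as $d\to\infty$, uniformly in $N$. For two convex quadratics on a ball cut by arbitrarily many linear inequalities, it is exactly $N+\sqrt{\lfloor N^2/4\rfloor}$. The leading constant changes when the number of inequalities is of order $\log N$. With $2\lceil\log_2N\rceil+2$ inequalities the worst case is already $(\frac23+o(1))\Delta/N$. With at most $(\frac12-\epsilon)\log_2N$, and in particular for the classical trust region subproblem, it is $(\frac12+o(1))\Delta/N$.
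\end{abstract}

\section{Introduction}
The subject of this paper is the difference-of-convex (DC) problem
\begin{equation}\label{P}
f^\star:=\inf_{x\in\R^n}\ f(x),\qquad f:=f_1-f_2,
\end{equation}
where $f_1$ is closed, proper and convex, $f_2$ is convex and finite, and $f^\star>-\infty$. Constraints are included in $f_1$. The standard local method for \eqref{P} is the DCA, given as Algorithm~\ref{Alg}. We consider runs in which every subproblem has a solution.

\begin{algorithm}
\caption{DCA}\label{Alg}
Given $x^1$ with $f_1(x^1)<\infty$, repeat for $k=1,\dots,N$:
\begin{enumerate}
\item Take $g_2^k\in\partial f_2(x^k)$.
\item Take $x^{k+1}\in\argmin_x\ f_1(x)-\langle g_2^k,x\rangle$.
\end{enumerate}
\end{algorithm}

In iteration $k$, the convex model of $f$ decreases by
\[
T_k:=f_1(x^k)-f_1(x^{k+1})-\langle g_2^k,x^k-x^{k+1}\rangle\ \ge 0 .
\]
This quantity is invariant under affine changes of variables, and $T_k=0$ implies that $x^k$ is a critical point. Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ} used it as a termination criterion and proved the following bound by performance estimation \cite{DT,THG}. Throughout, $\Delta:=f(x^1)-f^\star$.

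\begin{theorem}[Corollary 4.1 in \cite{AKZ}]\label{thm:AKZ}
Every run of Algorithm~\ref{Alg} satisfies $\min_{1\le k\le N}T_k\le\Delta/N$.
\end{theorem}

When $f_1$ is the indicator of a compact convex set, $T_k$ is the Frank--Wolfe gap, and this bound appears in the work of Journ\'ee et al.\ \cite{JNRS}. Yurtsever and Sra \cite{YS} derive the general case from the Frank--Wolfe method.

The conclusion of \cite{AKZ} suggests analysing two smaller classes. The first consists of pairs of convex polynomials, which arise in the decompositions of Ahmadi and Hall \cite{AH}. The second consists of pairs of convex quadratics on an (extended) trust region, an application of the DCA that goes back to Pham Dinh and Le Thi \cite{PL}. Theorem~4.1 of \cite{AKZ} improves on $\Delta/N$ only if one component has a globally Lipschitz gradient and the other is strongly convex. It therefore gives no improvement that is uniform over either class.

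Later work has mostly concerned the gradient residual. Rotaru, Patrinos and Glineur \cite{RPG} refine the bounds in terms of curvature parameters, Abbaszadehpeivasti, de Klerk and Taylor \cite{AKT} treat the boosted DCA, and Gratton and Toint \cite{GT} give simpler proofs of the upper and lower complexity bounds. Asymptotic rates are known for subanalytic problems \cite{LHP} and for projected gradient methods on the trust region subproblem \cite{JL}, with constants that depend on the instance. We know of no earlier bound in terms of $\Delta$ and $N$ that improves on Theorem~\ref{thm:AKZ} for the two classes, and of no matching examples within them.

\subsection*{Outline and contributions of this paper}
For a class $\mathcal C$ of pairs $(f_1,f_2)$, define
\[
R_N(\mathcal C):=\inf\ \frac{\Delta}{\min_{1\le k\le N}T_k}.
\]
The infimum is over all pairs in $\mathcal C$ with $f^\star>-\infty$, in any dimension, and all runs with $\min_kT_k>0$. Thus $\Delta/R_N(\mathcal C)$ is the best bound that can replace $\Delta/N$ on $\mathcal C$. We consider the following classes.
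\begin{itemize}
\item $\mathcal P_d$, for even $d$: both $f_1$ and $f_2$ are convex polynomials of degree at most $d$.
\item $\mathcal Q_m$: $f_1=Q+\iota_X$, where $Q$ and $f_2$ are convex polynomials of degree at most two, and $\iota_X$ equals $0$ on the set
\begin{equation}\label{X}
X=\{x:\ \|x\|\le\varrho,\ \ \langle a_i,x\rangle\le b_i\ \ (i=1,\dots,m)\}
\end{equation}
and $+\infty$ elsewhere. The trust region subproblem is the case $m=0$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $N\ge2$.
\begin{enumerate}[i)]
\item As $d\to\infty$ through even values, with an implied constant independent of $N$,
\[
R_N(\mathcal P_d)=N+(N-1)\left(\frac{\ln d+O(\ln\ln d)}{d}\right)^2 .
\]
\item For every $m$ one has $R_N(\mathcal Q_m)\ge N+\sqrt{\lfloor N^2/4\rfloor}$, with equality if $m\ge N+2$. If $m\ge2\lceil\log_2N\rceil+2$, then $R_N(\mathcal Q_m)\le 3N/2$, so equality already holds when $N$ is even.
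\item For every $m$,
\[
2N-7\cdot2^m\sqrt{N\ln N}\ \le\ R_N(\mathcal Q_m)\ \le\ 2N .
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:prelim} gives an inequality that links two consecutive iterations. It evaluates $f_2$ at a point that is not an iterate, namely a backward extrapolation of the current step. In Section~\ref{sec:poly} we combine it with a growth estimate for polynomials and construct a matching example, which proves part~i). Part~ii) is proved in Section~\ref{sec:quad}. Part~iii) is proved in Section~\ref{sec:few}, by comparing iterates that have the same active constraints, however far apart they are in the run.

\section{Basic definitions and preliminaries}\label{sec:prelim}
For a run of Algorithm~\ref{Alg}, put $\tau:=\min_{1\le k\le N}T_k$ and $\delta^k:=x^{k+1}-x^k$, and let
\[
\varphi_k(s):=f_2(x^k+s\delta^k)-f_2(x^k)-s\langle g_2^k,\delta^k\rangle,\qquad D_k:=\varphi_k(1)\ge0 .
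\]
The definitions give
\begin{equation}\label{split}
f(x^k)-f(x^{k+1})=T_k+D_k,\qquad\text{and hence}\qquad \Delta\ge N\tau+\sum_{k=1}^ND_k .
\end{equation}
Theorem~\ref{thm:AKZ} follows by discarding the $D_k$. Our task is to find out how small their sum can be. We will use the optimality condition of the subproblem,
\begin{equation}\label{opt}
g_2^{k-1}\in\partial f_1(x^k),\qquad 2\le k\le N+1 .
\end{equation}

\begin{lemma}\label{lem:back}
For $2\le k\le N$ and $v>0$, one has $vT_k\le D_{k-1}+\varphi_k(-v)$.
\end{lemma}
\begin{proof}
By \eqref{opt}, $f_1(x^{k+1})\ge f_1(x^k)+\langle g_2^{k-1},\delta^k\rangle$, so $T_k\le\langle g_2^k-g_2^{k-1},\delta^k\rangle$. The subgradient inequality for $f_2$ at $x^{k-1}$ gives
\[
f_2(x^k-v\delta^k)\ge f_2(x^{k-1})+\langle g_2^{k-1},\delta^{k-1}-v\delta^k\rangle
=f_2(x^k)-D_{k-1}-v\langle g_2^{k-1},\delta^k\rangle .
\]
Therefore $\varphi_k(-v)+D_{k-1}\ge v\langle g_2^k-g_2^{k-1},\delta^k\rangle\ge vT_k$.
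\end{proof}

The next example shows that a bound on the degree of $f_1$ alone does not help.

\begin{example}
Let $f_1(x)=x^2/2$ on $\R$. Let $f_2$ be continuous with slope $k+1$ on $[k,k+1]$ for $k=1,\dots,N$, and extend its first and last pieces linearly. Then $x^k=k$ and $g_2^k=k+1$ define a run with $T_k=\frac12$ and $D_k=0$. The point $x^{N+1}$ minimizes $f$, so $\tau=\Delta/N$.
\end{example}

\section{Performance analysis of the DCA for convex polynomials}\label{sec:poly}
Let $d\ge2$ be even and put $r=d/2-1$. The shifted Jacobi polynomials
\[
J_j(t):=P_j^{(0,1)}(1-2t)=\sum_{i=0}^j\binom ji\binom{j+i+1}{i}(-t)^i
\]
are orthogonal on $[0,1]$ for the weight $1-t$, and $\int_0^1(1-t)J_j(t)^2\,dt=1/(2j+2)$; see \cite[Chapter~IV]{Sz}. Define
\[
K_d(s):=\sum_{j=0}^r(2j+2)J_j(-s)^2,\qquad G_d(v):=\int_0^v(v-s)K_d(s)\,ds .
\]

\begin{lemma}\label{lem:growth}
Let $\varphi$ be a convex polynomial on $\R$ of degree at most $d$ with $\varphi(0)=\varphi'(0)=0$. Then, for $v>0$,
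\[
\varphi(-v)\le G_d(v)\,\varphi(1)\qquad\text{and}\qquad G_d(v)\le\tfrac14d^2v^2e^{2d\sqrt v}.
\]
\end{lemma}
\begin{proof}
Let $P$ be a polynomial of degree at most $r$. Expanding $P$ in the $J_j$ and applying the Cauchy--Schwarz inequality gives $P(-s)^2\le K_d(s)\int_0^1(1-t)P(t)^2dt$. Since $\varphi''\ge0$ on $\R$, it is a sum of squares of such polynomials. Hence
\[
\varphi''(-s)\le K_d(s)\int_0^1(1-t)\varphi''(t)\,dt=K_d(s)\varphi(1).
\]
The first claim follows from $\varphi(-v)=\int_0^v(v-s)\varphi''(-s)\,ds$.

For the second claim, note that
\[
\binom ji\binom{j+i+1}{i}=\frac1{(i!)^2}\prod_{l=1}^i(j+1-l)(j+1+l)\le\frac{(j+1)^{2i}}{(i!)^2}.
\]
Since $\sum_iz^{2i}/(i!)^2\le e^{2z}$ for $z\ge0$, we get $0<J_j(-s)\le e^{2(j+1)\sqrt s}\le e^{d\sqrt s}$ for $s\ge0$ and $j\le r$. Thus $K_d(s)\le(r+1)(r+2)e^{2d\sqrt s}\le\frac12d^2e^{2d\sqrt v}$ on $[0,v]$, and it remains to integrate.
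\end{proof}

\begin{theorem}\label{thm:poly}
Let $f_2$ be a convex polynomial of degree at most $d$, and let $f_1$ be any closed proper convex function. Then, for every $v>0$, Algorithm~\ref{Alg} satisfies
\[
\min_{1\le k\le N}T_k\le\frac{\Delta}{N+(N-1)\,v/(1+G_d(v))} .
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:back} and~\ref{lem:growth} give $v\tau\le D_{k-1}+G_d(v)D_k$ for $2\le k\le N$. Summing yields $(N-1)v\tau\le(1+G_d(v))\sum_kD_k$. Now use \eqref{split}.
\end{proof}

\begin{corollary}\label{cor:poly}
\begin{enumerate}[i)]
\item $R_N(\mathcal P_4)\ge N+0.22\,(N-1)$.
\item For all sufficiently large even $d$ and all $N$,
\[
R_N(\mathcal P_d)\ge N+\frac{N-1}{1+(2\ln d)^{-2}}\left(\frac{\ln d-3\ln\ln d}{d}\right)^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For i), we have $K_4(s)=2+4(1+3s)^2$ and $G_4(v)=3v^2+4v^3+3v^4$; take $v=2/5$. For ii), take $\sqrt v=(\ln d-3\ln\ln d)/d$. Then $e^{2d\sqrt v}=d^2/(\ln d)^6$ and $v^2\le(\ln d/d)^4$, so $G_d(v)\le(2\ln d)^{-2}$.
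\end{proof}

\subsection{An example to prove tightness}
We first build a univariate problem in which one iteration, the one that starts at $0$, has a model decrease almost equal to the whole optimality gap. A critical point just to the left of $0$ lets us postpone this iteration for as long as we wish. We then run copies of the problem in parallel, with different delays.

The construction divides a Chebyshev polynomial by one of its linear factors. This is a classical way to concentrate a polynomial near an endpoint. Related ``needle'' polynomials lead to bounds of order $(\ln d/d)^2$ in the analysis of Lasserre's measure-based hierarchy by Slot and Laurent \cite{SL}.

\begin{lemma}\label{lem:one}
Let $d$ be even and sufficiently large, and put $\ell=\ln d+2\ln\ln d$ and $h=(\ell/d)^2$. There are strictly convex univariate polynomials $p_1,p_2$ of degree at most $d$, with
\[
p_1(0)=p_2(0)=p_2'(0)=0,\qquad p_1'(0)=-1,
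\]
such that $p:=p_1-p_2$ and $\theta:=-\min p_1$ have the following properties.
\begin{enumerate}[i)]
\item $\theta\ge1-O(\ell^{-3})$.
\item There is $s^*\in(-h,0)$ with $p'(s^*)=0$ and $p\le h+h^d$ on $[s^*,0]$.
\item $p\ge-\theta-2h/\ell$ on $\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi(s)$ be the Chebyshev polynomial of the first kind of degree $r$, evaluated at $1-2s$. Its smallest root is $s_0=\sin^2(\pi/(4r))$, so $s_0/h=\Theta(\ell^{-2})$. On $[0,1]$ we have $|\chi|\le1$ and $|\chi'|\le2r^2$. For $t\ge0$, the function $\chi(-t)=\cosh(2r\arsinh\sqrt t)$ is increasing. Moreover $2r\arsinh\sqrt t=d\sqrt t+o(1)$ uniformly on $[0,3h]$, so
\begin{equation}\label{cheb}
\chi(-t)^2=\Theta\big(e^{2d\sqrt t}\big)\qquad\text{uniformly for }0\le t\le3h .
\end{equation}
Define the nonnegative polynomials
\[
w_1(s)=\ell^{-3}\chi(s)^2,\qquad w_2(s)=\frac{h^2}{(s-s_0)^2}\,w_1(s),
\]
and set
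\[
p_1(s)=-s+s^d+\int_0^s(s-t)w_1(t)\,dt,\qquad p_2(s)=\int_0^s(s-t)w_2(t)\,dt .
\]
These are strictly convex, have degrees $d$ and $d-2$, and take the required values at $0$. Write $p(s)=-s+s^d+u(s)$. Then $u(0)=u'(0)=0$ and $u''=w_1-w_2$, so
\begin{equation}\label{sign}
u''(s)\le0\ \text{ if }|s-s_0|\le h,\qquad u''(s)\ge0\ \text{ if }|s-s_0|\ge h .
\end{equation}
Put $s_i=s_0-ih\in(-ih,0)$ for $i=1,2,3$.

\smallskip
\emph{Proof of i).} For $b=1-(\ln d)/d$ we have $\theta\ge-p_1(b)\ge b-1/d-\ell^{-3}/2$.

\smallskip
\emph{Proof of ii).} We have $u'(s_1)=\int_{s_1}^0(w_2-w_1)$, and the integrand is nonnegative. Consider the subinterval on which $(s_0-s)/h\in[1-2/\ell,\,1-1/\ell]$. It has length $h/\ell$. On it, $w_2-w_1\ge(2/\ell)w_1$ and $-s\ge(1-3/\ell)h$, so $\chi(s)^2=\Omega(e^{2\ell})$ by \eqref{cheb}. Consequently
\[
u'(s_1)=\Omega\big(h\ell^{-5}e^{2\ell}\big)=\Omega\big((\ln d)^4/\ell^3\big)\longrightarrow\infty .
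\]
Thus $p'(s_1)=-1+ds_1^{d-1}+u'(s_1)>0$ for large $d$. Since $p'(0)=-1$, there is $s^*\in(s_1,0)$ with $p'(s^*)=0$. By \eqref{sign}, $u\le0$ on $[s_1,0]$, and so $p\le h+h^d$ there.

\smallskip
\emph{Proof of iii) for $s\ge0$.} The bounds on $\chi$ and $\chi'$ give
\[
p_2(1)\le p_2'(1)=\int_0^1w_2\le\frac{h^2}{\ell^3}\int_\R\min\{4r^4,t^{-2}\}\,dt=\frac{8r^2h^2}{\ell^3}\le\frac{2h}{\ell}.
\]
Hence $p\ge-\theta-p_2(1)\ge-\theta-2h/\ell$ on $[0,1]$. On $[1,\infty)$ the function $p$ is convex by \eqref{sign}, and $p'(1)\ge d-1-2h/\ell>0$. So $p\ge p(1)$ there.

\smallskip
\emph{Proof of iii) for $s\le0$.} Here $p\ge u$, so by i) it suffices to show that $u\ge-o(1)$ on $(-\infty,0]$. We have $w_2\le w_1$ on $[s_2,s_1]$ and $w_2\le w_1/4$ on $[s_3,s_2]$. Since $w_1$ decreases on $(-\infty,0]$,
\[
u'(s_3)=\int_{s_3}^0(w_2-w_1)\le\frac{h^2}{s_0}w_1(s_1)-\frac{3h}4w_1(s_2)
=\frac h{\ell^3}\Big(\frac h{s_0}\chi(s_1)^2-\frac34\chi(s_2)^2\Big).
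\]
By \eqref{cheb}, the first term in the bracket is $O(\ell^2e^{2\ell})$. The second is $\Omega(e^{2.8\ell})$, because $-s_2\ge1.96h$. Thus $u'(s_3)<0$ for large $d$. As $u$ is convex on $(-\infty,s_3]$, we get $u\ge u(s_3)$ on that interval.

On $[s_3,0]$ we have $u\ge-p_2\ge-p_2(s_3)$, and
\[
p_2(s_3)\le\frac{(3h)^2}{2}\cdot\frac{h^2}{s_0^2}\cdot\frac{\chi(-3h)^2}{\ell^3}=O\big(h^2\ell\, e^{2\sqrt3\,\ell}\big)=d^{\,2\sqrt3-4+o(1)} .
\]
This tends to zero, which completes the proof.
\end{proof}

\begin{example}\label{ex:poly}
Take $p_1,p_2$ from Lemma~\ref{lem:one}. One DCA iteration for this pair is the map $\Phi=(p_1')^{-1}\circ p_2'$, which is an increasing bijection of $\R$. We have $\Phi(s^*)=s^*$, and $\Phi(0)>0$ is the minimizer of $p_1$. Hence the iteration that starts at $0$ has model decrease $\theta$, and $\Phi^{-1}$ maps $[s^*,0]$ into itself. Let $y_j=\Phi^{-j}(0)\in[s^*,0]$. On $\R^N$, define
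\[
f_1(x)=\theta x_1^2+\sum_{j=2}^Np_1(x_j),\qquad f_2(x)=\sum_{j=2}^Np_2(x_j),\qquad x^1=(1,y_1,\dots,y_{N-1}).
\]
The run is unique and acts on each coordinate separately. Each $T_k$ is the sum of the model decreases of the coordinates, all of which are nonnegative. The first coordinate contributes $\theta$ to $T_1$. For $k\ge2$, coordinate $k$ of $x^k$ is $\Phi^{k-1}(y_{k-1})=0$, so it contributes $\theta$ to $T_k$. Therefore $\tau\ge\theta$.

By Lemma~\ref{lem:one}, $f^\star$ is finite and $\Delta\le\theta+(N-1)(\theta+h+h^d+2h/\ell)$. It follows that
\[
R_N(\mathcal P_d)\le N+(N-1)\,h\,\big(1+O(1/\ell)\big)=N+(N-1)\left(\frac{\ln d+2\ln\ln d+O(1)}{d}\right)^2 .
\]
\end{example}

Corollary~\ref{cor:poly} and Example~\ref{ex:poly} prove Theorem~\ref{thm:main}\,i). The polynomials in the example are sums of univariate convex polynomials, so they are sos-convex. The same formula therefore holds for the sos-convex decompositions considered in \cite{AH}.

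\section{Performance analysis of the DCA for quadratic $f_2$}\label{sec:quad}
When $f_2$ is quadratic, Lemma~\ref{lem:back} gives a bound that is exact for each $N$.

\begin{theorem}\label{thm:quad}
Let $f_2$ be a convex polynomial of degree at most two, and let $f_1$ be any closed proper convex function. Then Algorithm~\ref{Alg} satisfies
\[
\min_{1\le k\le N}T_k\le\frac{\Delta}{N+\sqrt{\lfloor N^2/4\rfloor}} .
\]
\end{theorem}
\begin{proof}
Assume $\tau>0$ and $N\ge2$. Since $\varphi_k(-v)=v^2D_k$, Lemma~\ref{lem:back} gives $v\tau\le D_{k-1}+v^2D_k$ for all $v>0$. So the numbers $\gamma_k=2D_k/\tau$ satisfy $\gamma_{k-1}\gamma_k\ge1$. By \eqref{split}, it suffices to show that $\sum_k\gamma_k\ge2\sqrt{\lfloor N^2/4\rfloor}$.

If $N$ is even, split the indices into adjacent pairs. Each pair contributes at least $2$.

If $N=2j+1$, let $\gamma$ be the largest $\gamma_k$ with $k$ odd. After removing its index, the others form $j$ adjacent pairs, each containing one odd index. If $\gamma\ge1$, the total is at least $2j+1\ge2\sqrt{j(j+1)}$. If $\gamma<1$, each pair contributes at least $\gamma+1/\gamma$, because $t+1/t$ decreases on $(0,1]$. The total is then at least $(j+1)\gamma+j/\gamma\ge2\sqrt{j(j+1)}$.
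\end{proof}

\subsection{Examples to prove tightness}
\begin{example}\label{ex:plane}
Let $N\ge2$ and $\sigma=(\lfloor N/2\rfloor/\lceil N/2\rceil)^{1/4}$. Define $\xi_0<\xi_1<\dots<\xi_{N+1}$ by $\xi_1=0$ and
\[
\xi_{k+1}-\xi_k=\begin{cases}\sigma&k\text{ odd},\\ 1/\sigma&k\text{ even}.\end{cases}
\]
Let $\psi$ be a convex function with domain $[\xi_1,\xi_{N+1}]$ that is affine with slope $\xi_{k-1}$ on each $[\xi_k,\xi_{k+1}]$. Then $\xi_k\in\partial\psi(\xi_{k+1})$, so $\xi_1,\dots,\xi_{N+1}$ is a DCA run for the pair $(\psi,z^2/2)$. Along this run,
\[
T_k=(\xi_k-\xi_{k-1})(\xi_{k+1}-\xi_k)=1,\qquad D_k=\tfrac12(\xi_{k+1}-\xi_k)^2 .
\]
The function $\psi(z)-z^2/2$ decreases on its domain, so $\xi_{N+1}$ is a global minimizer. Hence
\[
\Delta=N+\tfrac12\big(\lceil N/2\rceil\sigma^2+\lfloor N/2\rfloor\sigma^{-2}\big)=N+\sqrt{\lfloor N^2/4\rfloor}.
\]

Now let $X\subset\R^2$ be the epigraph of $\psi$, which is given by $N+2$ linear inequalities, intersected with a ball that contains the graph of $\psi$. Put $f_1(z,y)=y+\iota_X(z,y)$ and $f_2(z,y)=z^2/2$. Since $\min_yf_1(z,y)=\psi(z)$, the points $(\xi_k,\psi(\xi_k))$ form a run with the same $T_k$ and $\Delta$. So Theorem~\ref{thm:quad} is attained in $\mathcal Q_{N+2}$.
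\end{example}

If we take $\sigma=1$ instead, then $T_k=1$ and $\Delta=3N/2$, and logarithmically many inequalities suffice. We use the folding idea of Ben-Tal and Nemirovski \cite{BN}, whose version for the parabola underlies \cite{Ya,BHH}.

\begin{example}\label{ex:log}
Let $\Pi$ be the piecewise linear function on $\R$ that interpolates $z^2$ at the integers. It increases on $[0,\infty)$, and
\begin{equation}\label{fold}
\Pi(z)=\Pi(|z-c|)+2cz-c^2\qquad\text{for every integer }c .
\end{equation}
For $\sigma=1$ we have $\xi_k=k-1$, and we may take $\psi(z)=\frac12\Pi(z)-\frac32z$ on $[0,N]$.

Let $\kappa=\lceil\log_2N\rceil$ and $c_i=2^{\kappa-i}$. Let $X$ be the set of points $(z_0,\dots,z_\kappa)$ that satisfy the $2\kappa+2$ linear inequalities
\[
z_i\ge\pm(z_{i-1}-c_i)\quad(i=1,\dots,\kappa),\qquad z_\kappa\le1,\qquad z_0\le N .
\]
Backward induction gives $0\le z_i\le c_i$ on $X$ for $i=0,\dots,\kappa$. In particular, a large ball constraint is redundant. Put
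\[
\Lambda(z)=z_\kappa+\sum_{i=1}^\kappa(2c_iz_{i-1}-c_i^2).
\]
On $X$, \eqref{fold} gives $\Pi(z_{i-1})\le\Pi(z_i)+2c_iz_{i-1}-c_i^2$, and $\Pi(z_\kappa)=z_\kappa$. Hence $\Lambda(z)\ge\Pi(z_0)$. For each $z_0\in[0,N]$, the choice $z_i=|z_{i-1}-c_i|$ is feasible and gives equality.

Let $f_1=\frac12\Lambda-\frac32z_0+\iota_X$ and $f_2=\frac12z_0^2$. The minimum of $f_1$ over $z_1,\dots,z_\kappa$ is $\psi(z_0)$. The minimizers with $z_0=0,1,\dots,N$ therefore form a run with $T_k=1$ and $\Delta=3N/2$.
\end{example}

This proves Theorem~\ref{thm:main}\,ii). The worst case does not depend on how ties are broken. Adding $\epsilon$ times the first coordinate to $f_1$, for small $\epsilon>0$, makes the run unique in both examples, and changes $T_k$ and $\Delta$ by $O(\epsilon)$.

\begin{remark}
The other termination criterion in \cite{AKZ} is $\|g_1^k-g_2^k\|$, where $g_1^1\in\partial f_1(x^1)$ and $g_1^{k+1}=g_2^k$. If $\nabla f_2$ is $L_2$-Lipschitz, then \cite[Corollary 3.1]{AKZ} gives $\min_{k\le N+1}\|g_1^k-g_2^k\|^2\le2L_2\Delta/N$. This bound cannot be improved on $\mathcal Q_{2\kappa+2}$. Replace $\frac32z_0$ by $\frac12z_0$ in Example~\ref{ex:log} and take $g_1^1=(-1,0,\dots,0)$. The same points form a run, every residual equals $1$, $L_2=1$ and $\Delta=N/2$.
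\end{remark}

\section{Trust region problems with few linear constraints}\label{sec:few}
Call iteration $k$ \emph{short} if $D_k<\tau$. In Example~\ref{ex:log} every iteration is short. We now show that two short iterations can end with the same active constraints only if the multiplier of the ball has increased between them. The total growth of this multiplier is bounded by a factor that does not depend on the dimension.

\begin{theorem}\label{thm:few}
Let $(f_1,f_2)\in\mathcal Q_m$ and $N\ge2$. Then Algorithm~\ref{Alg} satisfies
\[
\Big(2N-7\cdot2^m\sqrt{N\ln N}\Big)\min_{1\le k\le N}T_k\le\Delta .
\]
\end{theorem}
\begin{proof}
We may assume $\tau>0$, and scale $f_1,f_2$ so that $\tau=1$. By \eqref{split} we may also assume $\sum_kD_k\le N$, and it suffices to prove
\begin{equation}\label{goal}
N-\sum_{k=1}^ND_k\le7\cdot2^m\sqrt{N\ln N}.
\end{equation}
Let $A$ and $B$ be the Hessians of $Q$ and $f_2$. Then $g_2^{i+1}-g_2^i=B\delta^i$, where $g_2^{N+1}:=\nabla f_2(x^{N+1})$, and $D_i=\frac12\langle B\delta^i,\delta^i\rangle$. Since $B\succeq0$,
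\begin{equation}\label{young}
\langle B\delta^l,\delta^i\rangle\le D_l+D_i .
\end{equation}

\emph{Step 1: two estimates for arbitrary pairs of iterates.} For $j,k\in\{2,\dots,N+1\}$, let
\[
S_{jk}=f_1(x^j)-f_1(x^k)-\langle g_2^{k-1},x^j-x^k\rangle .
\]
This is nonnegative by \eqref{opt}. Let $j<k$. Since $f_2$ is quadratic, $2(f_2(x^k)-f_2(x^j))=\langle g_2^j+g_2^k,x^k-x^j\rangle$. Together with \eqref{split} and \eqref{young}, this gives
\begin{align}
S_{jk}-S_{kj}&=2\big(f(x^j)-f(x^k)\big)-\sum_{i=j}^{k-1}\langle B(\delta^{j-1}+\delta^{k-1}),\delta^i\rangle\nonumber\\
&\ge(k-j)(2-D_{j-1}-D_{k-1}).\label{diff}
\end{align}
Put $E_{jk}=\sum_{i=j}^{k-1}(D_{i-1}+D_i)$. Again by \eqref{young},
\begin{equation}\label{sum}
S_{jk}+S_{kj}=\sum_{l=j-1}^{k-2}\ \sum_{i=j}^{k-1}\langle B\delta^l,\delta^i\rangle\le(k-j)E_{jk}\le2N^2 .
\end{equation}

\emph{Step 2: iterates with the same active set.} Since $\tau>0$, the set $X$ contains two distinct points. Their midpoint lies in the open ball, so Slater's condition holds in the form that exempts affine constraints. By \eqref{opt}, there are multipliers $\lambda_k,\nu_{ki}\ge0$, vanishing for inactive constraints, such that
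\[
g_2^{k-1}=\nabla Q(x^k)+\lambda_kx^k+\sum_{i=1}^m\nu_{ki}a_i .
\]
Suppose that $x^j$ and $x^k$ have the same active set among the $m+1$ constraints in \eqref{X}. Then $\nu_{ki}\langle a_i,x^j-x^k\rangle=0$ for all $i$, and either $\lambda_k=0$ or $\|x^j\|=\|x^k\|$. With $\rho_{jk}=\frac12\|x^j-x^k\|^2$, we obtain
\begin{equation}\label{same}
S_{jk}=\tfrac12\langle A(x^j-x^k),x^j-x^k\rangle+\lambda_k\rho_{jk}.
\end{equation}

\emph{Step 3: counting short iterations.} Fix $\eta\in(0,1)$ and an active set. Let $k_1<\dots<k_M$ be the indices $k\in\{2,\dots,N+1\}$ for which $x^k$ has this active set and $D_{k-1}\le1-\eta$. For any two of them, $j<k$, relations \eqref{diff}--\eqref{same} imply
\begin{equation}\label{pair}
(\lambda_k-\lambda_j)\rho_{jk}\ge2\eta(k-j),\qquad(\lambda_k+\lambda_j)\rho_{jk}\le(k-j)E_{jk}.
\end{equation}
In particular, $\lambda_{k_1}<\dots<\lambda_{k_M}$. If the ball constraint is inactive, all these multipliers vanish, so $M\le1$.

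Suppose $M\ge3$. Then $\lambda_{k_2}>0$. We use $\ln(b/a)\ge2(b-a)/(b+a)$ for $b\ge a>0$, then \eqref{pair}, and finally the Cauchy--Schwarz inequality with $\sum_iE_{k_ik_{i+1}}\le2N$. This gives
\[
\ln\frac{\lambda_{k_M}}{\lambda_{k_2}}\ge\sum_{i=2}^{M-1}\frac{4\eta}{E_{k_ik_{i+1}}}\ge\frac{2\eta(M-2)^2}{N}.
\]
On the other hand, $\lambda_{k_2}\rho_{k_1k_2}\ge2\eta$ by \eqref{pair}. The triangle inequality, \eqref{same} and \eqref{sum} yield
\[
\lambda_{k_M}\rho_{k_1k_2}\le2\lambda_{k_M}(\rho_{k_1k_M}+\rho_{k_2k_M})\le2(S_{k_1k_M}+S_{k_2k_M})\le8N^2 .
\]
Thus $\lambda_{k_M}/\lambda_{k_2}\le4N^2/\eta$, and
\[
M\le2+\sqrt{\frac{N\ln(4N^2/\eta)}{2\eta}} .
\]
This bound also holds when $M\le2$.

\emph{Step 4: summation.} Let $\omega(\eta)$ be the number of $k\in\{1,\dots,N\}$ with $D_k\le1-\eta$. At most $2^m$ active sets contain the ball constraint, and at most $2^m$ do not. For $\eta\ge1/N$ we have $4N^2/\eta\le N^5$, so
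\[
\omega(\eta)\le2^m\Big(3+\sqrt{5N\ln N/(2\eta)}\Big).
\]
For $\eta<1/N$ we use $\omega(\eta)\le N$. Therefore
\[
N-\sum_kD_k\le\sum_k\max\{1-D_k,0\}=\int_0^1\omega(\eta)\,d\eta\le1+2^m\big(3+\sqrt{10N\ln N}\big).
\]
Since $\sqrt{10}<3.2$ and $4\le3.5\sqrt{N\ln N}$ for $N\ge2$, inequality \eqref{goal} follows.
\end{proof}

The leading term $2N$ cannot be increased, even when $m=0$.

\begin{example}
On $\R$, let $f_1(x)=\frac12x^2-\frac2Nx+\iota_{[-1,1]}(x)$, $f_2(x)=\frac12x^2$ and $x^1=-1$. Each of the first $N$ iterations moves to the right by $2/N$. Hence $T_k=2/N^2$ and $\Delta=4/N$, so $R_N(\mathcal Q_m)\le2N$ for every $m$.
\end{example}

This completes the proof of Theorem~\ref{thm:main}. Parts ii) and iii) together give the following threshold.

\begin{corollary}
Fix $\epsilon\in(0,\frac12)$, and let $m=m(N)$. As $N\to\infty$, the worst-case value of $\frac N\Delta\min_{k\le N}T_k$ over $\mathcal Q_m$ tends to $\frac12$ if $m\le(\frac12-\epsilon)\log_2N$, and to $\frac23$ if $m\ge2\lceil\log_2N\rceil+2$.
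\end{corollary}

\section{Conclusion}
The order $1/N$ in Theorem~\ref{thm:AKZ} cannot be improved for polynomials of large fixed degree or for trust region problems, but its constant can. For large $N$, the best constant is $1-(1+o(1))(\ln d/d)^2$ for polynomials of large degree $d$. It is $2/3$ for extended trust region problems, and $1/2$ when the number of linear constraints is fixed.

Several questions remain open. We have not found the exact value of $R_N(\mathcal P_d)$ for a given $d\ge4$, and Example~\ref{ex:poly} uses $N$ variables, so the answer may be different in fixed dimension. The transition from $1/2$ to $2/3$ is located only between about $\frac12\log_2N$ and $2\log_2N$ constraints. Finally, the proof of Theorem~\ref{thm:few} orders the values of a single multiplier, and so it does not cover the intersection of two general ellipsoids.

\end{document}
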